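# On the Minimax Rate of Distributed Gradient Methods Under Random Quantization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the best mean-square convergence rate that $N$ agents can achieve on a smooth strongly convex problem when each transmits only a random quantization of its current iterate. Existing analyses treat the quantization error as additive noise and pay at least order $d\Delta^2/k$ for it, where $d$ is the dimension, $\Delta$ the bin length, and $k$ the iteration. We show that this price is avoidable once the quantizer has two bits. With stochastic gradients whose centralized error is $s^2/k$, the optimal coefficient of $1/k$ has order $s^2+\Delta^2/\ln(2+\Delta^2/s^2)$, so the cost of quantization is dimension-free. With exact gradients, the optimal rate is $d\Delta^2/(k\ln k)$. The upper and lower bounds match up to universal constants on every connected graph, and no common minimizer is needed. In contrast, every method that uses a one-bit quantizer, or that converges almost surely, must pay order $d\Delta^2/k$.**

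***Index Terms*—Distributed optimization, random quantization, minimax rates, timing information.**

## I. Introduction

Consider $N\ge2$ agents on a connected undirected graph who cooperate to solve

$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1N\sum_{i=1}^N f^i(x), \tag{1}$$

where agent $i$ can sample gradients of $f^i$ only. Each agent holds an estimate $x_k^i$ of the solution $x^\star$. Its neighbors see only $q_k^i=\mathcal Q(x_k^i)$, an unbiased random rounding with $b$ bits per coordinate and bin length $\Delta$.

The standard method in this model is the two-time-scale iteration

$$x_{k+1}^i=(1-\beta_k)x_k^i+\beta_k\sum_j a_{ij}q_k^j-\alpha_k\nabla f^i(x_k^i;\xi_k^i). \tag{2}$$

Its known rate improved from about $k^{-1/3}$ in [2] to $k^{-1/2}$ in [3]. Dutta and Doan [1] reached $\mathcal O(1/k)$ when all $f^i$ share a minimizer. The leading term of their bound is $C_\beta^2(d^2\Delta^2+3N\sigma^2)/k$, where $\sigma^2$ bounds the gradient variance and $C_\beta$ grows with $N$, the condition number, and the inverse spectral gap. They asked whether the common minimizer is needed, and whether $d^2$ can be replaced by $d$. Sarkar et al. [4] then obtained $\mathcal O(1/k)$ without a common minimizer, by a primal-dual method in which quantization enters as noise of variance $d\Delta^2/4$.

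All of these are upper bounds for particular methods. They leave open how much random quantization must cost.

**Main Contribution:** We answer this question over all methods that exchange the same messages as (2). Let $\mu$ be the strong convexity constant and $s^2=\sigma^2/(N\mu^2)$. Under a standard second-order condition at $x^\star$, the optimal errors as $k\to\infty$ are as follows, up to universal constants.

| Setting | Optimal mean-square error |
|---|---|
| $b\ge2$, $\sigma>0$ | $\dfrac1k\Big(s^2+\dfrac{\Delta^2}{\ln(2+\Delta^2/s^2)}\Big)$ |
| $b\ge2$, $\sigma=0$ | $\dfrac{d\Delta^2}{k\ln k}$ |
| $b=1$, $\sigma=0$ | $\dfrac{d\Delta^2}{k}$ |

The topology and the condition number do not appear. With two bits, the quantization term in the stochastic rate has no factor of $d$, and the rate with exact gradients is strictly faster than $1/k$. Both phenomena persist, with weaker bounds, without the second-order condition. We also show that the linear dependence on $d$ proposed in [1] cannot be improved by any almost surely convergent method. Optimal mean-square convergence and almost sure convergence are therefore in conflict.

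The reason is that a random quantizer never outputs a level outside the bin of its input. An agent that leaves its bin for one iteration incurs squared error of order $\Delta^2$, and its neighbors can detect this with certainty. The time of the excursion then carries about $\log_2k$ bits.

### A. Related Work

Treating the error of a dithered quantizer as noise is the usual approach in consensus [5] and in optimization [1]–[4], [6]. To our knowledge, neither a lower bound over all methods nor a rate faster than $1/k$ was known for this model.

A different line of work changes the messages, by quantizing differences or shrinking the quantizer range [7], [8]. Communication complexity [9] likewise allows arbitrary messages. Those results do not cover our model, where the quantizer is fixed and its input is the iterate whose error is measured. This constraint arises, for example, when the iterate is a state or action observed through a sensor.

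Our construction borrows several ideas. Verdú [10] showed that capacity per unit cost is infinite when a costly input can produce an output that the free input cannot. Timing information is used in event-triggered control [11], and deliberately suboptimal actions serve as messages in multiplayer bandits [12]. We also use differential quantization [8], quantized preconditioners [13], the reuse of one Hessian for order $d$ steps [14], and the median of means [15]. The lower bounds accumulate divergence along the trajectory, in the spirit of [16].

### B. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $|Z|_2=(\mathbb E\|Z\|^2)^{1/2}$. The coordinate vectors are $\mathbf e_l$, the closed balls are $B(y,r)$, and $\Pi$ denotes projection. The Kullback–Leibler divergence is $D(\cdot\|\cdot)$.

The symbols $\lesssim$ and $\asymp$ hide universal constants. The symbols $\mathcal O$ and $o$ may depend on $d$, the graph, the quantizer, and the constants in our assumptions. They are uniform over problems.

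*Random Quantization.* The levels are $\ell,\ell+\Delta,\dots,u$, with $\Delta=(u-\ell)/(2^b-1)$. A bin is a closed interval between consecutive levels. A number $x$ in the bin $[\lambda,\lambda+\Delta]$ is rounded up with probability $(x-\lambda)/\Delta$, and down otherwise. Vectors in $\mathcal X=[\ell,u]^d$ are rounded coordinatewise, with fresh independent randomness at every use. The law of $\mathcal Q(x)$ is denoted by $\nu_x$.

## II. Distributed Gradient Methods With Timed Pulses

*Definition 1:* A method is *admissible* if, at each iteration $k\ge1$, each agent $i$ chooses $x_k^i\in\mathcal X$, sends $q_k^i=\mathcal Q(x_k^i)$ to its neighbors, and evaluates at most one stochastic gradient at a point of its choice. Its choices are measurable functions of its past gradients, the messages it has sent and received, and private or shared random seeds. The graph and the constants of Section III are known.

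We now construct admissible methods for $b\ge2$. Fix integers $k_1<k_2<\cdots$ with $M_j=k_{j+1}/k_j\ge4$. Epoch $j$ consists of the iterations $k_j\le k<k_{j+1}$. At its start, all agents know a common point $z_j\in\mathcal X$.

**Pulses.** By default an agent *rests*, meaning that $x_k^i=z_j$. The agents fix a bin containing the first coordinate of $z_j$, and a level outside that bin and adjacent to it. To *pulse*, an agent sets its first coordinate to this level for one iteration. This moves the iterate by at most $2\Delta$. Neighbors distinguish pulses from rests without error.

**Sessions.** Fix a rooted spanning tree. The root draws a time $T_j$ with

$$\mathbf P(T_j=t)\propto 1/t,\qquad k_j\le t<k_{j+1}-k_j, \tag{3}$$

and pulses at $T_j$. Every other agent pulses one iteration after its parent's first pulse of the epoch. Within $N$ iterations, all agents know $T_j$.

The iterations $T_j\le k<T_j+k_j$ form the *session*. All gradient evaluations and further pulses of the epoch take place in it, on a timetable measured from $T_j$. The session produces a common point $z_{j+1}$, at which the agents rest once it ends.

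**Averaging.** A pulse placed in a slot of $\lfloor\sqrt{k_j}\rfloor$ iterations encodes one of that many symbols. A *sweep* gives each agent one slot in leaves-to-root order, and then one in root-to-leaves order. A sweep lets all agents learn a maximum or a sum, provided the partial results fit in a slot.

The routine AVG takes vectors $v^i\in\mathbb R^m$ with $\|v^i\|\le3k_j$ and makes two sweeps.

1. The first finds the least $a\in\{2^tk_j^{-4}:t=0,1,\dots\}$ with $a\ge\max_i\|v^i\|$.
2. Each agent rounds its coordinates to the nearest multiples of $k_j^{-1/(3m)}a/\sqrt m$, obtaining $\tilde v^i$. The second sweep adds the corresponding integer vectors, so that everyone learns $\frac1N\sum_i\tilde v^i$.

One call takes at most $4N\sqrt{k_j}$ iterations and four pulses per agent.

**Tracking.** Agent $i$ stores a vector $h^i$, and all agents know $\bar h=\frac1N\sum_ih^i$. In the routine TRACK$(z,n)$, agent $i$ averages $n$ stochastic gradients at $z$ and projects the result onto $B(0,k_j)$ to get $g^i$. The agents run AVG on $v^i=g^i-h^i$, set $h^i\leftarrow h^i+\tilde v^i$, and update $\bar h$.

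The two algorithms below specify the session of epoch $j$. Here $L$ is the Lipschitz constant of the gradients.

---

**Algorithm 1** Stochastic Gradients

**Initialize:** $k_{j+1}=Mk_j$ for an integer $M\ge4$, a common $y_1=z_1\in\mathcal X$, and $h^i=0$. Rest at $z_1$ before iteration $k_1$.

**Session $j$:**

1. Each agent estimates its gradient at $y_j$ and at $y_j+\mathbf e_l/j$, $l=1,\dots,d$. Each estimate is the coordinatewise median of $\lfloor k_j^{1/3}\rfloor$ means of $\lfloor k_j^{1/3}\rfloor$ samples.
2. Each agent stacks its estimates and projects the stack onto $B(0,k_j)$. One call of AVG gives common vectors $p_0,\dots,p_d$.
3. Set $\hat H=j[p_1-p_0,\dots,p_d-p_0]$ and $y_{j+1}=\Pi_{\mathcal X}(y_j-p_0/L)$.
4. Run TRACK$(z_j,\lfloor k_j/2\rfloor)$ and set $z_{j+1}=\Pi_{\mathcal X\cap B(y_j,1/j)}(z_j-\hat H^{-1}\bar h)$. Use the pseudoinverse if $\hat H$ is singular.

---

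**Algorithm 2** Exact Gradients

**Initialize:** $k_{j+1}=k_j^2$. Obtain $z_1$ and $h^i$ from the start-up phase in the proof of Theorem 2.

**Session $j$:**

1. For $l=1,\dots,d$, run AVG on $k_j^2[\nabla f^i(z_j+k_j^{-2}\mathbf e_l)-\nabla f^i(z_j)]$ to get column $l$ of $\hat H$.
2. Starting from $z=z_j$, repeat $16d$ times: run TRACK$(z,1)$ and set $z\leftarrow\Pi_{\mathcal X}(z-\hat H^{-1}\bar h)$.
3. Set $z_{j+1}=z$.

---

We take $k_1$ sufficiently large in terms of the fixed parameters. Every session in this paper then fits in $k_j$ iterations, because it makes $\mathcal O(1)$ calls of AVG and at most $k_j/2+o(k_j)$ gradient evaluations per agent.

## III. Technical Assumptions and Preliminaries

Fix constants $L\ge\mu>0$, $G>0$, $K\ge0$, and $\sigma\ge0$.

*Assumption 1 (Smoothness):* Each $\nabla f^i$ is $L$-Lipschitz, and $\|\nabla f^i(x^\star)\|\le G$.

*Assumption 2 (Strong Convexity):* The function $f$ is $\mu$-strongly convex, and $x^\star\in\mathcal X$.

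*Assumption 3:* The samples $\xi_k^i$ are independent across agents and i.i.d. in $k$. For every $x$, the estimate $\nabla f^i(x;\xi_k^i)$ has mean $\nabla f^i(x)$ and mean-square error at most $\sigma^2$.

*Assumption 4:* For some matrix $H$, unknown to the agents, and all $x$,

$$\|\nabla f(x)-H(x-x^\star)\|\le K\|x-x^\star\|^2.$$

*Remark 1:* The $f^i$ need not be convex or share a minimizer. The common-minimizer condition of [1] forces $\nabla f^i(x^\star)=0$, whereas $G$ is arbitrary here. Assumption 4 concerns only the global objective and holds if its Hessian is Lipschitz. Conditions of this type are standard in stochastic approximation [17]. It is not imposed in [1], and Proposition 1 below does without it.

We measure an admissible method by

$$\mathcal E_k=\sup\ \max_i\ \mathbb E\|x_k^i-x^\star\|^2,$$

where the supremum is over problems satisfying Assumptions 1–4.

We record three elementary facts. First, with $\kappa=L/\mu$,

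$$\|z-\nabla f(z)/L-x^\star\|\le(1-1/\kappa)\|z-x^\star\|. \tag{4}$$

Second, if $\|y-x^\star\|\le\delta$, then Assumption 4 gives

$$\big\|\delta^{-1}[\nabla f(y+\delta\mathbf e_l)-\nabla f(y)]-H\mathbf e_l\big\|\le5K\delta. \tag{5}$$

Third, strong convexity gives $\|Hv\|\ge\mu\|v\|$. Hence, if $\|\hat H-H\|\le\mu/2$ and $r=\|z-x^\star\|$, then

$$\|z-\hat H^{-1}\bar h-x^\star\|\le\frac2\mu\Big(\|\hat H-H\|r+Kr^2+\|\bar h-\nabla f(z)\|\Big). \tag{6}$$

Let $w=\max_i\|h^i-\nabla f^i(x^\star)\|$. We write $r_j=\|z_j-x^\star\|$, and $w_j$ for the value of $w$ at the start of epoch $j$. The next three lemmas do not use Assumption 4. They are proved in the Appendix.

*Lemma 1:* If $m\le(\ln k_j)^{2/3}$, then all symbols of AVG fit in their slots, and

$$\|\tilde v^i-v^i\|\le k_j^{-1/(3m)}\big(\max_l\|v^l\|+k_j^{-4}\big). \tag{7}$$

If each agent pulses at most $J$ times in epoch $j$, then for every $k$ in that epoch,

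$$\mathbb E\|x_k^i-x^\star\|^2\le2\mathbb E r_j^2+2\mathbb E r_{j+1}^2+\frac{32J\Delta^2}{k\ln M_j}. \tag{8}$$

*Lemma 2:* Consider a call TRACK$(z,n)$ with $z\in\mathcal X$. Let $r$ and $w$ be the values before the call, and set

$$\eta=k_j^{-1/(3d)},\qquad U=|r|_2+|w|_2+\sigma/\sqrt n+k_j^{-4}.$$

After the call, $\bar h=\nabla f(z)+\zeta+\rho$, where $\zeta$ has conditional mean zero given the past. With $w^+$ the new value of $w$,

$$|\zeta|_2^2\le\frac{\sigma^2}{Nn},\qquad|\rho|_2=\mathcal O(\eta U),\qquad|w^+|_2\le L|r|_2+\sigma\sqrt{N/n}+\mathcal O(\eta U). \tag{9}$$

The last lemma is used for the lower bounds. Fix a bin $I$, let $x^\circ$ be the center of the cell $I^d$, and let $\mathcal C=x^\circ+[-\Delta/4,\Delta/4]^d$. Run any admissible method on a random problem from our class with $x^\star\in\mathcal C$. Let $\mathbf P$ be the joint law of the problem, the seeds, the samples, and the messages.

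Fix distinct agents $i,l$ and a time $k$, and put

$$\hat x_t=\Pi_{\mathcal C}(x_t^l),\qquad\tau=\min\{t>k:x_t^i\notin I^d\}.$$

We define two modified systems by drawing $q_t^i$ from $\nu_{\hat x_t}$ instead of $\nu_{x_t^i}$. The *silent* system $\mathbf P^0$ does so for all $t>k$. The *censored* system $\mathbf P^c$ does so for all $t\ge\tau$.

*Lemma 3:* For $y\in\mathcal C$ and $x\in\mathcal X$,

$$D(\nu_x\|\nu_y)\le\frac{6\|x-y\|^2}{\Delta^2}\ \text{ if }x\in I^d,\qquad\|x-y\|\ge\frac\Delta4\ \text{ if }x\notin I^d. \tag{10}$$

Restrict all laws to the first $k'>k$ iterations, and let $S=\Delta^{-2}\sum_{k<t\le k'}\mathcal E_t$. Then $\mathbf P$ and $\mathbf P^c$ coincide on $\{\tau>k'\}$, and

$$\mathbf P(\tau\le k')\le16S,\qquad D(\mathbf P^c\|\mathbf P^0)\le24S. \tag{11}$$

## IV. Main Results

All infima below are over admissible methods, and $s^2=\sigma^2/(N\mu^2)$. We begin with stochastic gradients, the setting of [1].

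***Theorem 1:*** Let $b\ge2$ and $\sigma>0$. On every connected graph,

$$\inf\ \limsup_{k\to\infty}\ k\,\mathcal E_k\ \asymp\ s^2+\frac{\Delta^2}{\ln(2+\Delta^2/s^2)}. \tag{12}$$

*Remark 2:* The first term is the centralized error, with linear speedup in $N$. The second does not grow with $d$, because a single pulse eventually carries enough bits to refresh all coordinates. It vanishes as $\sigma\to0$, but only logarithmically.

*Proof of the upper bound:* We use Algorithm 1, for which $J=9$.

We first control $y_j$ and $\hat H$. Let $n'=\lfloor k_j^{1/3}\rfloor$. By Chebyshev's and Hoeffding's inequalities, each scalar median in Step 1 has error at most $2\sigma/\sqrt{n'}$, except with probability $\exp(-n'/8)$. When all medians of a session are this accurate, the stacks have norm $\mathcal O(1)$. By (7), the vectors $p_0,\dots,p_d$ then approximate the corresponding gradients of $f$ within $\mathcal O(k_j^{-1/(3d(d+1))})$.

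Let $\Omega_j$ be the event that all medians are accurate in epochs $\lfloor j/2\rfloor,\dots,j$. Since $k_j$ grows geometrically, $\mathbf P(\Omega_j^c)=o(1/k_j)$. On $\Omega_j$, iterating (4) over these epochs shows that $\|y_{j-1}-x^\star\|$ and $\|y_j-x^\star\|$ are exponentially small in $j$. For large $j$, the projection in Step 4 and (5) therefore give, on $\Omega_j$,

$$x^\star\in B(y_j,1/j),\qquad r_j\le\frac2{j-1},\qquad\|\hat H-H\|=\mathcal O(1/j).$$

Applying (6), we get on $\Omega_j$

$$r_{j+1}\le\frac2\mu\big(\mathcal O(1/j)\,r_j+\|\zeta\|+\|\rho\|\big).$$

Off $\Omega_j$, we have $r_{j+1}\le\operatorname{diam}\mathcal X$.

Let $A_j$ and $B_j$ be the suprema over problems of $\sqrt{k_j}\,|r_j|_2$ and $\sqrt{k_j}\,|w_j|_2$. These are finite, and Lemma 2 gives a constant $C$ such that

$$\begin{aligned}A_{j+1}&\le3\sqrt M\,s+o(1)(1+A_j+B_j),\\ B_{j+1}&\le C(1+A_j)+o(1)B_j.\end{aligned} \tag{13}$$

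The Lyapunov function $V_j=A_j+B_j/(3C)$ satisfies $V_{j+1}\le(\frac13+o(1))V_j+\mathcal O(1)$, so it is bounded. Hence $\limsup A_j\le3\sqrt M s$, and (8) yields

$$\limsup_{k\to\infty}k\,\mathcal E_k\le36M^2s^2+\frac{288\Delta^2}{\ln M}.$$

Let $R=2+\Delta^2/s^2$ and choose $M=\lceil4R^{1/4}\rceil$. Then $\ln M\ge\frac14\ln R$. Since $\ln R\le\sqrt R$, we also have

$$M^2s^2\le25s^2\sqrt R\le25(2s^2+\Delta^2)/\ln R.$$

This proves the upper bound. ∎

*Proof of the lower bound:* Suppose that $\mathcal E_t\le\Gamma/t$ for all large $t$, with $\Gamma>0$. Let $\theta^1,\dots,\theta^N$ be independent and uniform on $[-a,a]$, where $a=\min\{\Delta/4,G/(2\mu)\}$. Take

$$f^i(x)=\frac\mu2\|x-x^\circ-\theta^i\mathbf e_1\|^2,$$

with additive gradient noise $\mathcal N(0,\sigma^2)\mathbf e_1$. These problems satisfy our assumptions, and $x^\star=x^\circ+\bar\theta\mathbf e_1\in\mathcal C$, where $\bar\theta$ is the average of the $\theta^i$. A gradient query by agent $i$ is equivalent to one observation with law $\mathcal N(\theta^i,\sigma^2/\mu^2)$.

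Set $M=\exp(\Delta^2/(400\Gamma))$ and $k'=\lfloor Mk\rfloor$, with $k$ large. Let $W$ consist of the shared seed, all messages up to $k'$, and all private variables of agent 1. Then $W$ determines $x^1_{k'}$.

Given the shared seed, the likelihood of the messages is a product with one factor per agent. Each factor involves only that agent's private variables. Thus $\theta^2,\dots,\theta^N$ are conditionally independent given $W$. With $\hat\theta^i(W)=\mathbb E[\theta^i|W]$,

$$\mathcal E_{k'}\ge\mathbb E\operatorname{Var}(\bar\theta\,|\,W)=\frac1{N^2}\sum_{i=2}^N\mathbb E(\hat\theta^i-\theta^i)^2. \tag{14}$$

Fix $i\ge2$ and apply Lemma 3 with $l=1$. Here $S\le\Gamma\ln M/\Delta^2=1/400$. By Pinsker's inequality, the total variation distance between $\mathbf P$ and $\mathbf P^0$ is at most $16S+\sqrt{12S}<1/4$.

Under $\mathbf P^0$, the variable $W$ depends on $\theta^i$ only through the first $k$ observations of agent $i$. Their mean $Y\sim\mathcal N(\theta^i,v^2)$ is sufficient, where $v^2=Ns^2/k$. The joint density of $(\theta^i,Y)$ is at most $1/(2a\sqrt{2\pi}\,v)$. Therefore, for large $k$,

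$$\mathbf P^0\big(|\hat\theta^i(W)-\theta^i|\le v/4\big)\le\mathbf P^0(|Y|>a)+\frac1{2\sqrt{2\pi}}\le\frac14.$$

Under $\mathbf P$ this event has probability at most $1/2$, so $\mathbb E(\hat\theta^i-\theta^i)^2\ge v^2/32$. Now (14) gives $\Gamma/k'\ge s^2/(64k)$. Letting $k\to\infty$,

$$\Gamma\ge\frac{s^2}{64}\exp\Big(\frac{\Delta^2}{400\Gamma}\Big). \tag{15}$$

In particular $\Gamma\ge s^2/64$. If $\Gamma<\Delta^2/(400\ln R)$, then (15) gives $\Gamma\ge s^2R/64\ge\Delta^2/64$, which is impossible because $400\ln2>64$. So $\Gamma\ge\Delta^2/(400\ln R)$ as well. ∎

Without gradient noise, the agents can compute $x^\star$ far more accurately than they currently need, and then rest for a long time. This changes the rate itself.

***Theorem 2:*** Let $b\ge2$ and $\sigma=0$. On every connected graph,

$$\inf\ \limsup_{k\to\infty}\ (k\ln k)\,\mathcal E_k\ \asymp\ d\Delta^2. \tag{16}$$

*Proof of the upper bound:* Before iteration $k_1$, the agents exchange bits directly by setting their first coordinates to $\ell$ or $u$. They run $\mathcal O(\ln k_1)$ projected gradient steps, relaying all local gradients to everyone with accuracy $k_1^{-3}$. This takes $\mathcal O(\ln^2k_1)<k_1$ iterations. Let $z_1$ be the final point, and let $h^i$ be the rounded local gradient there. By (4), we can ensure $r_1+w_1=\mathcal O(k_1^{-3})$.

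We then run Algorithm 2, in which $z$ and $h^i$ are deterministic. We prove by induction that

$$r_j+w_j\le k_j^{-2}. \tag{17}$$

The start-up phase gives the case $j=1$. Assume (17) for some $j$. The difference quotients in Step 1 have norm at most $L$, so (5) and (7) give $\|\hat H-H\|=\mathcal O(\eta)$. As long as $r\le\eta$, one repetition of Step 2 gives, by (6) and (9),

$$r^+=\mathcal O(\eta U),\qquad w^+\le Lr+\mathcal O(\eta U),\qquad U=r+w+k_j^{-4}.$$

Two repetitions therefore reduce $r+w$ to $\mathcal O(\eta U)$. Recall that $\eta=k_j^{-1/(3d)}$ and that $k_1$ is large. It follows that $r\le\eta$ throughout, and that after $2t$ repetitions,

$$r+w\le k_j^{-2-t/(4d)},\qquad t=0,\dots,8d.$$

At $t=8d$ this is (17) for $j+1$.

The session calls AVG $17d$ times, so $J\le69d$. In epoch $j$ we have $k<k_j^2$ and $M_j=k_j$. Thus (8) gives

$$\mathcal E_k\le\frac4{k^2}+\frac{4416\,d\Delta^2}{k\ln k}\qquad\text{for all }k\ge k_1.\qquad∎$$

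*Proof of the lower bound:* Let $\theta$ be uniform on the ball around $x^\circ$ of radius $\min\{\Delta/4,G/(N\mu)\}$. Take exact gradients of

$$f^1(x)=\frac\mu2\|x-x^\circ-N(\theta-x^\circ)\|^2,\qquad f^i(x)=\frac\mu2\|x-x^\circ\|^2\quad(i\ge2). \tag{18}$$

Then $x^\star=\theta$, and only the objective of agent 1 depends on $\theta$. Suppose that $\mathcal E_t\le\Gamma/(t\ln t)$ for all large $t$.

Let $\hat x_t=\Pi_{\mathcal C}(x_t^2)$ and $\epsilon_t=(t+1)^{-2}$, and let $\pi$ be uniform on the $2^{bd}$ possible messages. Define a system $\mathbf P'$ by drawing every $q_t^1$ from

$$\pi_t=(1-\epsilon_t)\nu_{\hat x_t}+\epsilon_t\pi.$$

If $x\in I^d$, use $\pi_t\ge(1-\epsilon_t)\nu_{\hat x_t}$. Otherwise use $\pi_t\ge\epsilon_t\pi$. In both cases, (10) gives

$$D(\nu_x\|\pi_t)\le\frac{16\|x-\hat x_t\|^2}{\Delta^2}\ln\frac{2^{bd}}{\epsilon_t}+2\epsilon_t.$$

Since $\mathbb E\|x_t^1-\hat x_t\|^2\le4\mathcal E_t$, the chain rule over the first $k'$ iterations yields

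$$D(\mathbf P\|\mathbf P')\le\big(128\Gamma/\Delta^2+o(1)\big)\ln k'. \tag{19}$$

Consider the event $F=\{\|x_{k'}^2-\theta\|^2\le(\ln k')/k'\}$. Markov's inequality gives $\mathbf P(F)\to1$. Under $\mathbf P'$, the iterate $x^2_{k'}$ is independent of $\theta$, so $\mathbf P'(F)=\mathcal O(((\ln k')/k')^{d/2})$. By data processing,

$$D(\mathbf P\|\mathbf P')\ge\mathbf P(F)\ln\frac1{\mathbf P'(F)}-\ln2. \tag{20}$$

The right side is at least $(d/2-o(1))\ln k'$. Comparing with (19) gives $\Gamma\ge d\Delta^2/256$. ∎

Our algorithms leave the resting bin infinitely often. The next theorem shows that such excursions are necessary.

***Theorem 3:*** Let $\sigma\ge0$, and consider any admissible method. Suppose that $b=1$, or that the iterates converge almost surely to $x^\star$ on every problem. Then

$$\limsup_{k\to\infty}k\,\mathcal E_k\ge\frac{d\Delta^2}{48}. \tag{21}$$

If $b=1$ and $\sigma=0$, some admissible method has $\limsup k\,\mathcal E_k\lesssim d\Delta^2$.

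*Remark 3:* The bound (21) does not improve with $N$, so it limits the linear speedup of these methods. If $L\ge N\mu$, the lower bounds of Theorems 2 and 3 also hold under the common-minimizer condition of [1]. To see this, replace (18) by $f^1=\frac{N\mu}2\|x-\theta\|^2$ and $f^i=0$ for $i\ge2$. The proofs are unchanged.

*Proof:* Use the family (18), and suppose that $\mathcal E_t\le\Gamma/t$ for all $t>k$. Apply Lemma 3 with $i=1$ and $l=2$. Keep $k$ fixed, let $k'\to\infty$, and define $F$ as above.

Under $\mathbf P^0$, the iterate $x_{k'}^2$ depends on $\theta$ only through the first $k$ messages of agent 1. A union bound over their values gives

$$\mathbf P^0(F)\le2^{bdk}\,\mathcal O\big(((\ln k')/k')^{d/2}\big).$$

Since $\mathbf P(F)\to1$, we also have $\mathbf P^c(F)\ge\mathbf P(\tau=\infty)-o(1)$. Applying (20) to $\mathbf P^c$ and $\mathbf P^0$ and using (11), we obtain

$$\frac d2\,\mathbf P(\tau=\infty)\le\frac{24\Gamma}{\Delta^2}.$$

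If $b=1$, then $I^d=\mathcal X$ and $\tau=\infty$. If the iterates converge almost surely, then $\mathbf P(\tau=\infty)\to1$ as $k\to\infty$, because $\theta$ is interior to $I^d$. This proves (21).

For the last claim, run Algorithm 2 with $T_j$ drawn from the shared seed. Send each symbol in binary, by setting the first coordinate to $\ell$ or $u$. Each agent then departs from rest in $J\lesssim d\ln k_j$ iterations per session, by at most $\Delta$ each time. The proof of (8) applies to these departures. With $M_j=k_j$ and (17), it gives $\limsup k\,\mathcal E_k\lesssim d\Delta^2$. ∎

Finally, we remove the second-order condition.

***Proposition 1:*** Let $b\ge2$, and define $\mathcal E_k$ using only Assumptions 1–3.

(a) Some admissible method has $\limsup k\,\mathcal E_k\lesssim s^2+\kappa\Delta^2$.

(b) If $\sigma=0$, some admissible method has $\limsup\,(k\ln\ln k)\,\mathcal E_k\lesssim d\Delta^2$.

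*Proof:* (a) Initialize as in Algorithm 1 with $M=4$. Put $p=\lceil2\kappa\rceil$ and $n=\lfloor k_j/(2p)\rfloor$. In session $j$, start from $z=z_j$ and repeat $p$ times: run TRACK$(z,n)$ and set $z\leftarrow\Pi_{\mathcal X}(z-\bar h/L)$. Let $z_{j+1}$ be the result. By (4) and Lemma 2, each repetition gives

$$|r^+|_2\le\Big((1-1/\kappa)^2|r|_2^2+\frac{\sigma^2}{L^2Nn}\Big)^{1/2}+\mathcal O(\eta U).$$

Throughout the session, $U=\mathcal O(k_j^{-1/2}(1+A_j+B_j))$. The accumulated variance is at most $\kappa\sigma^2/(L^2Nn)\le(6+o(1))s^2/k_j$. Since $2(1-1/\kappa)^p\le1/3$, we obtain

$$A_{j+1}\le\tfrac13A_j+5s+o(1)(1+A_j+B_j).$$

The second inequality of (13) still holds by (9). The same Lyapunov function now contracts by $\frac23+o(1)$, so it is bounded and $\limsup A_j\lesssim s$. Apply (8) with $J=1+4p\lesssim\kappa$.

(b) Take $M_j=\lfloor(\ln k_j)^{1/(4d)}\rfloor$ and use the start-up phase of Theorem 2. We maintain $r_j+w_j\le1/k_j$.

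Let $\delta=1/(k_jM_j^2)$. Choose a common $\delta$-net of $\mathcal X\cap B(z_j,1/k_j)$ with $\mathcal O(M_j^{2d})$ points. Run AVG once, on the stack of the vectors $\nabla f^i(y)-h^i$ over all net points $y$. The stack has dimension $m=\mathcal O(\sqrt{\ln k_j})$ and norm $\mathcal O(\sqrt m/k_j)$. By (7), its rounding error is at most $\delta$.

Adding $\bar h$, all agents learn $\nabla f$ on the net to within $\delta$. Let $z_{j+1}$ be the net point with the smallest estimated gradient norm, and add the corresponding rounded block to each $h^i$. Then

$$r_{j+1}\le(L+2)\delta/\mu,\qquad w_{j+1}\le Lr_{j+1}+\delta.$$

Their sum is $\mathcal O(\delta)$, which is at most $1/k_{j+1}$ for large $k_1$. Apply (8) with $J=5$ and $\ln M_j\sim(\ln\ln k)/(4d)$. ∎

## V. An Example

Take the estimation problem simulated in [1], but allow distinct bounded means. Thus $f^i(x)=\frac12\mathbb E\|x-X^i\|^2$ with $X^i\sim\mathcal N(\theta^i,\mathbf I_d)$. The average of all samples has error $d/(Nk)$.

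For $b\ge2$, Theorem 1 gives an asymptotic error of order at most $(d/N+\Delta^2)/k$. This matches the centralized order whenever $N\lesssim d/\Delta^2$.

The objectives (18) belong to this family, and the proof of (21) is unaffected by additive gradient noise. Hence an almost surely convergent method can match the centralized order only when $N\lesssim1/\Delta^2$. With the same quantizer, timed pulses extend the range of linear speedup by a factor of order $d$.

## VI. Concluding Remarks

We have determined the minimax rate of distributed optimization with randomly quantized iterates, for quantizers with at least two bits. The cost $d\Delta^2/k$ suggested by the additive-noise view is unavoidable with one bit or under almost sure convergence. Otherwise, timing information lowers it.

The results are asymptotic. Our algorithms use a known fixed graph and reliable links, and their start-up time is at least exponential in $d$. They establish limits and are not intended as practical replacements for (2). Open questions include the optimal finite-time bounds, the optimal coefficient for $b=1$ and $\sigma>0$, and the tightness of Proposition 1.

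## Appendix

### A. Proof of Lemma 1

Write $\gamma=k_j^{-1/(3m)}$. The scale satisfies $a\le2(\max_l\|v^l\|+k_j^{-4})$, and the rounding error is at most $\gamma a/2$. This gives (7).

The first sweep needs $\mathcal O(\ln k_j)$ symbols. In the second, each integer coordinate has absolute value at most $\sqrt m/\gamma+1/2$. The partial sums therefore lie in a known set of size at most

$$(4N\sqrt m/\gamma)^m=(4N\sqrt m)^mk_j^{1/3}=k_j^{1/3+o(1)}.$$

Both alphabets fit in a slot for large $k_1$.

For (8), the resting point at iteration $k$ is $z_j$ or $z_{j+1}$, so

$$\|x_k^i-x^\star\|^2\le2r_j^2+2r_{j+1}^2+8\Delta^2\,\mathbf 1\{i\text{ pulses at }k\}.$$

The samples are i.i.d. in time, and decoding is error-free. Hence the offsets of the pulses from $T_j$ are independent of $T_j$. Condition on these offsets.

Each offset is less than $k_j\le T_j$. A given pulse therefore occurs at $k$ only if $T_j$ takes one particular value, which exceeds $k/2$. The normalizing sum in (3) is at least $\ln(M_j-1)\ge\frac12\ln M_j$. That value thus has probability at most $4/(k\ln M_j)$. A union bound over the $J$ pulses completes the proof. ∎

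### B. Proof of Lemma 2

For large $k_1$, we have $\eta\le1/4$ and $\|\nabla f^i\|\le k_j/2$ on $\mathcal X$. If all $\|h^i\|\le2k_j$ before the call, then the inputs of AVG have norm at most $3k_j$. By (7), afterwards $\|h^i\|\le k_j+\eta(3k_j+1)\le2k_j$. So every call is valid.

Condition on the past. Let $\chi^i$ be the error of the sample mean before projection, so that $\mathbb E\|\chi^i\|^2\le\sigma^2/n$. Projection does not increase the distance to $\nabla f^i(z)$. It moves the sample mean by at most

$$\|\chi^i\|\,\mathbf 1\{\|\chi^i\|>k_j/2\}\le2\|\chi^i\|^2/k_j.$$

Thus $g^i$ has variance at most $\sigma^2/n$ and bias at most $2\sigma^2/(nk_j)=\mathcal O(\eta\sigma/\sqrt n)$. The $g^i$ are conditionally independent, so $\zeta=\frac1N\sum_i(g^i-\mathbb Eg^i)$ has the stated properties.

Let $\chi=\max_i\|\chi^i\|$, so that $|\chi|_2\le\sigma\sqrt{N/n}$. Since $\|g^i-h^i\|\le Lr+w+\chi$, inequality (7) shows that the new $h^i$ differs from $g^i$ by at most

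$$\eta(Lr+w+\chi+k_j^{-4}).$$

This quantity has $L^2$ norm $\mathcal O(\eta U)$. Adding the bias gives the bound on $\rho$. Adding $\|g^i-\nabla f^i(x^\star)\|\le Lr+\chi$ gives the bound on $w^+$. ∎

### C. Proof of Lemma 3

For $x\in I^d$ and $y\in\mathcal C$, each coordinate of $\nu_x$ and $\nu_y$ is a Bernoulli law on the endpoints of $I$. Call the parameters $p$ and $p'$, where $p'\in[1/4,3/4]$. Their divergence is at most

$$\frac{(p-p')^2}{p'(1-p')}\le6(p-p')^2.$$

Summing over coordinates gives the first part of (10). The second part follows from the definition of $\mathcal C$.

The original and censored systems agree until the message at time $\tau$ is drawn. Since $x^\star\in\mathcal C$, Markov's inequality and (10) give $\mathbf P(x_t^i\notin I^d)\le16\mathcal E_t/\Delta^2$. Summing over $t$ bounds $\mathbf P(\tau\le k')$.

The censored and silent systems differ only in the conditional law of $q_t^i$ for $k<t<\tau$. By the chain rule,

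$$D(\mathbf P^c\|\mathbf P^0)=\sum_{k<t\le k'}\mathbb E\big[\mathbf 1\{t<\tau\}\,D(\nu_{x_t^i}\|\nu_{\hat x_t})\big],$$

where the expectation may be taken under $\mathbf P$. Projection onto $\mathcal C$ does not increase the distance to $x^\star$, so $\mathbb E\|x_t^i-\hat x_t\|^2\le4\mathcal E_t$. By (10), the sum is at most $24S$. ∎
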